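# Width Saves Depth in Input Convex Neural Networks, but Only a Little

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to learn a convex function is to train an *input convex neural network* (ICNN), whose hidden weights are constrained to be nonnegative. ICNNs are universal approximators of convex functions. The usual proof spends one layer on each affine piece, and so needs depth of order $\varepsilon^{-d/2}$ to reach accuracy $\varepsilon$ in dimension $d$. We study how much of this depth is necessary when the width is unlimited. Depth lower bounds are known for exact representation and for approximating simplices (e.g., [BBH+25, BBY25]), but they give no rate in $\varepsilon$. In this paper we determine the exponent of the optimal depth up to an additive $1/(d-1)$, and we show that it is not $d/2$. For all convex nondecreasing activations, depth $\tilde\Omega(\varepsilon^{-d/2+1/(d-1)})$ is necessary. On the other hand, ReLU ICNNs of depth $O(\varepsilon^{-d/2+\gamma})$ suffice, for some $\gamma=\gamma(d)>0$.

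## 1 Introduction

Many learning problems call for a model which is guaranteed to be a *convex* function of its input. In structured prediction [AXK17] and control [CSZ19], convexity allows one to minimize the learned function efficiently. In optimal transport and generative modeling [MTOL20, HCTC21], the object being learned is the gradient of a convex potential.

A popular model for these tasks is the *input convex neural network* (ICNN) [AXK17]. Its activations are convex and nondecreasing, and all weights leaving hidden neurons are nonnegative. These constraints guarantee convexity, but they prevent the network from subtracting one neuron from another. It is natural to ask what they cost in expressive power.

**Universality via max-affine functions.** The universal approximation theorem for ICNNs [CSZ19, HCTC21] rests on the recursion
$$g_k=\max\{g_{k-1},\ell_k\}=\ell_k+\mathrm{ReLU}(g_{k-1}-\ell_k),\tag{1}$$
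which computes a maximum of affine functions $\ell_k$ using one layer for each of them. Every 1-Lipschitz convex function on the unit ball of $\mathbb R^d$ is within $\varepsilon$ of a maximum of $O(\varepsilon^{-d/2})$ affine functions [Dud74, BI75]. Thus width one and depth $O(\varepsilon^{-d/2})$ suffice.

### 1.1 Depth at unlimited width

The networks given by (1) look very different from those used in practice, which are wide and have few layers. Without the sign constraints, a single wide hidden layer is universal [LLPS93]. The same is true of ICNNs when $d=1$. This suggests the following question.

**Question 1.1.** *For $d\ge2$, what depth does an ICNN of unlimited width need in order to approximate every 1-Lipschitz convex function to accuracy $\varepsilon$? In particular, can the depth $\varepsilon^{-d/2}$ of (1) be improved?*

Most work on the depth of ICNNs concerns *exact* representation with ReLU activations. [GMSG25] exhibits a convex function computed by a ReLU network with two hidden layers but by no ICNN of that depth. [Val24] shows that no fixed depth suffices in dimension four. [BBH+25] shows the same in dimension three, proves that the maximum of $k$ numbers needs depth exactly $k-1$, and leaves depth–width tradeoffs for future work. For *approximation*, [BBY25, BY26] show that simplices cannot be approximated with less depth than their exact representation needs, even in a stronger model which may take the maximum of two neurons.

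We are not aware of a published rate for Question 1.1 other than the one given by (1). The two usual approaches to lower bounds both run into difficulty:

1. The first is *indecomposability*. ICNNs correspond to polytopes built by Minkowski sums and convex hulls, and some polytopes have no nontrivial Minkowski summands. The robust form of this argument in [BBY25] applies to a single simplex. In fixed dimension it therefore yields a bound which does not grow as $\varepsilon\to0$.
2. The second is *parameter counting*, through metric entropy or VC dimension. This bounds the number of neurons, and so says nothing directly about depth when the width is unlimited.

#### 1.1.1 Main result

Our main result answers the second part of Question 1.1 affirmatively. It answers the first part up to an error in the exponent which vanishes as $d$ grows.

**Theorem 1.1** (Informal version of Theorems 4.5 and 5.5). *Fix $d\ge2$ and let $\kappa_d=\min\{\frac12,\frac1{d-1}\}$. There is $\gamma_d>0$ such that the depth $\mathsf D(\varepsilon)$ in Question 1.1 satisfies*
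$$\tilde\Omega\big(\varepsilon^{-d/2+\kappa_d}\big)\ \le\ \mathsf D(\varepsilon)\ \le\ O\big(\varepsilon^{-d/2+\gamma_d}\big).$$
*The lower bound holds for $L^1$ error, with arbitrary width, weights, and convex nondecreasing activations. The upper bound holds for uniform error, with ReLU activations and $O(\varepsilon^{-d/2})$ neurons.*

Here $\tilde\Omega$ hides a power of $\log(1/\varepsilon)$. So width saves a polynomial factor in depth, but that factor is at most about $\varepsilon^{-1/(d-1)}$. By contrast, a binary tree of pairwise maxima reaches accuracy $\varepsilon$ with depth $O(\log(1/\varepsilon))$. The theorem therefore separates such networks exponentially from ICNNs, whatever scalar activations the latter use.

We do not identify the exponent exactly for any fixed $d\ge 2$. Our value of $\gamma_d$ is very small, and we have not tried to optimize it.

**Proof idea of Theorem 1.1.** For the lower bound, we place a small simplicial corner at each point of a grid and measure its strength by a linear functional. A neuron can strengthen only $d+1$ corners. A potential defined by a mixed volume then shows that it can seldom strengthen them by much. For the upper bound, we show that two small, well-separated regions can be approximated in the same layers, and we use this saving at every scale.

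**Organization of the paper.** Section 2 contains preliminaries and Section 3 outlines the arguments. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 states the standard facts that we use.

## 2 Preliminaries

We fix $d\ge2$. The letters $c,C$ denote positive constants which depend only on $d$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $B(x,s)$ for a closed ball, and $\mathrm{vol}$ for $d$-dimensional volume. For convex $g$, we write $\partial g(x)$ for its subdifferential and set $\partial g(X)=\bigcup_{x\in X}\partial g(x)$.

### 2.1 The approximation problem

**Definition 2.1** (ICNN). An ICNN consists of finitely many *neurons*
$$u_k(x)=\sigma_k\Big(\ell_k(x)+\sum_{j<k}w_{kj}u_j(x)\Big)$$
and an output $\ell(x)+\sum_kw_ku_k(x)$. Here $\ell,\ell_k$ are affine, $w_{kj},w_k\ge0$, and each $\sigma_k:\mathbb R\to\mathbb R$ is convex and nondecreasing. Its *depth* is the largest number of neurons in a chain joined by nonzero weights.

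The definition allows connections which skip layers. In a ReLU network these can be removed without changing the depth, by copying neurons.

For $1\le p\le\infty$, let $\mathsf D_p(\varepsilon)$ be the least $L$ such that every 1-Lipschitz convex $F:B(0,1)\to\mathbb R$ is within $\varepsilon$ of an ICNN of depth at most $L$. Error is measured in $L^p$ of the uniform distribution on $B(0,1)$. Since $\mathsf D_1\le\mathsf D_p\le\mathsf D_\infty$, we bound $\mathsf D_1$ from below and $\mathsf D_\infty$ from above.

### 2.2 Networks as polytopes

We use the standard correspondence between ICNNs and polytopes (see [BBH+25]). Identify the affine function $x\mapsto\langle y,x\rangle+b$ with $(y,b)\in\mathbb R^{d+1}$. For a polytope $P\subset\mathbb R^{d+1}$, put $g_P(x)=\max_{m\in P}m(x)$. Then
$$g_{P+P'}=g_P+g_{P'},\qquad g_{\mathrm{conv}(P\cup\{\ell\})}=\max\{g_P,\ell\}.$$

Let $\mathcal P_0$ consist of single points. Let $\mathcal P_L$ consist of finite Minkowski sums of polytopes $\mathrm{conv}(P\cup\{\ell\})$ with $P\in\mathcal P_{L-1}$ and $\ell\in\mathbb R^{d+1}$. Then $\mathcal P_{L-1}\subseteq\mathcal P_L$, and $\mathcal P_L$ is closed under sums and nonnegative scaling.

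**Lemma 2.1.** *On any compact set, an ICNN of depth at most $L$ is a uniform limit of functions $g_P$ with $P\in\mathcal P_L$.*

*Proof.* On a compact interval, a convex nondecreasing $\sigma$ is a uniform limit of its piecewise linear interpolants. These have the form $b_0+\sum_ia_i\max\{t,b_i\}$ with $a_i\ge0$. Composing such a function with $g_P$, for $P\in\mathcal P_{k-1}$, gives some $g_{P'}$ with $P'\in\mathcal P_k$. The claim follows by induction on the depth, since $\sigma$ is uniformly continuous on compact intervals. ∎

## 3 Technical overview

### 3.1 Prior work: additive functionals

A network in $\mathcal P_L$ alternates between two operations: forming an arbitrarily long sum, and adding one point to a polytope. A lower bound that holds at every width must be insensitive to the first operation.

Linear combinations of values of a support function are natural tools, because they are additive under Minkowski sums. [BBY25] uses such functionals to show that sums cannot bring a polytope closer to a simplex. In reinforcement learning, [GM24] uses the same additivity, for convexity gaps of support functions and for the Gaussian width, to build exploration bonuses. Our first estimate uses these two kinds of functionals. The sharper estimate needs one which is only superadditive.

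### 3.2 Overview of the lower bound

Our hard function is close to a paraboloid and has a simplicial corner at each of $n^d$ grid points, where $n\approx\varepsilon^{-1/2}$. Across each corner the gradient jumps by about $1/n$. We define a *corner strength* $a_s(g)$ at each grid point $s$ with three properties:

- it is subadditive in $g$;
- a corner of strength $a$ has a gradient image of volume at least $ca^d$;
- replacing $g$ by $\max\{g,\ell\}$ increases at most $d+1$ of the strengths.

Any good approximation has total strength of order $n^{d-1}$. Normalize polytopes to have unit diameter, so that strengths are at most one. The first and third properties then give depth $\Omega(n^{d-1})$. This argument is wasteful, because it allows every layer to create a corner of constant strength.

**A mixed-volume potential.** Read the network from its output towards its input, and let $U$ be the set of grid points whose corners have not yet been charged to a neuron. We encode $U$ by a polytope $K_U$ and track the $d$-th root of the mixed volume of $K_U$ with $d$ copies of $P$.

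By the Brunn–Minkowski inequality for mixed volumes, splitting $P$ into summands cannot increase the total potential. Charging a corner of strength $a$ removes a point from $U$, which lowers the mixed volume by at least $ca^d/n^2$. So the $d$-th powers of the strengths charged along a path sum to $O(n^2)$ on average, and $L$ layers produce total strength $O(L^{1-1/d}n^{2/d})$. This gives $L\ge cn^{d-2/(d-1)}$.

**Bounded domains.** A network may be accurate on the unit ball and still have a huge polytope. We show that it can be pruned to one with a small polytope, without changing its values at the points we test. This step accounts for the logarithmic factors.

### 3.3 Overview of the construction

Suppose that $D_1,D_2$ are small regions, far from each other and from everything approximated so far. Let $\ell_i$ be a tangent plane of the target $f$ at a point of $D_i$. We run two branches side by side:

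- the first computes $2f-\ell_1$ on $D_1$ and the plane $\ell_2$ on $D_2$;
- the second computes the plane $\ell_1$ on $D_1$ and $2f-\ell_2$ on $D_2$.

Each branch does substantial work in only one region, yet their average equals $f$ on both. The individual branches rise above $f$. We use the separation to show that their average does not.

If $f$ resembles a paraboloid, we divide a cube into $M^d$ subcubes, treat two central ones in parallel, and then treat the others in turn. The depth obeys $T_k\le(M^d-1)T_{k-1}+2$, which is a polynomial saving over $M^{dk}$.

A general convex function may instead have a nearly flat segment or a sharp crease. In that case we obtain a comparable saving from a linear change of coordinates, in the style of the affine renormalization used for the Monge–Ampère equation [Caf90].

## 4 The lower bound

### 4.1 Construction of the corner functional

Let $\Delta$ be a regular simplex centered at the origin whose vertices $v_0,\dots,v_d$ are unit vectors. The facet opposite $v_j$ has centroid $m_j=-v_j/d$. The barycentric coordinates and the gauge of $\Delta$ are
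$$\lambda_j(x)=\frac{1+d\langle v_j,x\rangle}{d+1},\qquad \|x\|_\Delta=\max_j\big(1-(d+1)\lambda_j(x)\big).$$
Note that $|x|\le\|x\|_\Delta\le d|x|$ and $-\lambda_j(x)\le\|x\|_\Delta$.

**Definition 4.1** (Corner functional). For $g:\mathbb R^d\to\mathbb R$, set
$$S(g)=\frac1{d+1}\sum_ig(v_i)-g(0),\qquad J_j(g)=\frac1d\sum_{i\ne j}g(v_i)-g(m_j),$$
$$\Lambda(g)=S(g)-4d\sum_jJ_j(g).$$

The functional $\Lambda$ is linear, vanishes on affine functions, and satisfies $\Lambda(\|\cdot\|_\Delta)=1$. It has positive coefficients at the points $m_j$ and negative coefficients at $0$ and the $v_j$. For convex $g$, both $S(g)$ and $J_j(g)$ are nonnegative. When $d=2$, $\Lambda$ is a variant of the functional in Popoviciu's inequality [Pop65].

**Lemma 4.1.** *Let $g:\mathbb R^d\to\mathbb R$ be convex with $\Lambda(g)>0$.*

1. *$\partial g(\Delta)$ contains a ball of radius $\Lambda(g)/2$.*
2. *If $g\ge0$ and $g(m_j)=0$, then $g(q)>0$ for every $q$ with $\lambda_j(q)\ge0$ and $|q|\ge3$.*

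*Proof.* Write $S=S(g)$ and $J_i=J_i(g)$, so that $S\ge\Lambda(g)$ and $dJ_i\le S/4$. Let $A$ be the affine function agreeing with $g$ at the vertices of $\Delta$, and let $u=g-A$. Then $u\le0$ on $\Delta$ and $u(0)=-S$.

If $x$ lies in the facet opposite $v_i$, then $m_i=\frac1dx+(1-\frac1d)x'$ for some $x'$ in the same facet. Hence $-J_i=u(m_i)\le u(x)/d$. It follows that
$$u\ge-S/4\quad\text{on the boundary of }\Delta.\tag{2}$$

For $|y|\le S/2$, the function $u(x)-\langle y,x\rangle$ equals $-S$ at the origin and is at least $-3S/4$ on the boundary. Its minimum over $\Delta$ is therefore attained in the interior, so $y+\nabla A\in\partial g(\Delta)$. This proves the first item.

For the second item, convexity along the ray through $q$, together with (2), gives $u(q)\ge-S+\frac34S\|q\|_\Delta$. Since $g(m_j)=0$, we have $\sum_{i\ne j}g(v_i)=dJ_j\le S/4$. Using $g\ge0$ and $\lambda_j(q)\ge0$,
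$$A(q)=\sum_i\lambda_i(q)g(v_i)\ge-\tfrac14S\|q\|_\Delta.$$
Thus $g(q)\ge S(\|q\|_\Delta/2-1)>0$. ∎

Now fix $n\in\mathbb N$ and set $r=1/n$ and $\eta=r/(4d)$. The *sites* are the points of $\mathcal S=\{r,2r,\dots,1\}^d$. The *strength* of $g$ at a site $s$ is
$$a_s(g)=\eta^{-1}\max\big\{0,\ \Lambda\big(g(s+\eta\,\cdot)\big)\big\}.$$
It depends only on the values of $g$ at the $2d+3$ *test points* $s$, $s+\eta v_j$ and $s+\eta m_j$.

**Lemma 4.2.** *Let $g,g'$ be convex and let $\ell$ be affine.*

1. *$a_s(\ell)=0$ and $a_s(g+g')\le a_s(g)+a_s(g')$.*
2. *$\partial g(s+\eta\Delta)$ contains a ball of radius $a_s(g)/2$.*
3. *If $g=\max\{g',\ell\}$, then $a_s(g)\le a_s(g')$ for all but at most $d+1$ sites $s$.*

*Proof.* The first item follows from linearity of $\Lambda$. The second is Lemma 4.1(1) after rescaling.

For the third, subtract $\ell$ from all functions, so that $\ell=0$ and $g\ge0$. Call $s$ *$j$-exceptional* if $a_s(g)>0$ and $g(s+\eta m_j)=0$. Suppose that $s\ne s'$ are both $j$-exceptional, and order them so that $\langle v_j,s'-s\rangle\ge0$. Then $q=m_j+(s'-s)/\eta$ satisfies $\lambda_j(q)\ge0$, $|q|\ge4d-1$, and $g(s+\eta q)=0$. This contradicts Lemma 4.1(2). So at most $d+1$ sites are exceptional for some $j$.

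At any other site with $a_s(g)>0$, we have $g=g'$ at all points $s+\eta m_j$. The remaining test points have negative coefficients in $\Lambda$, and $g\ge g'$. Hence $a_s(g)\le a_s(g')$. ∎

### 4.2 An upper bound on the total strength

**Lemma 4.3.** *For every $P\in\mathcal P_L$,*
$$\sum_{s\in\mathcal S}a_s(g_P)\le C\min\big\{L,\ L^{1-1/d}n^{2/d}\big\}\cdot\operatorname{diam}P.$$

*Proof.* We may assume $L\ge1$. Abbreviate $a_s(P)=a_s(g_P)$.

**Step 1: the first bound.** The Gaussian width $w(P)$ is additive under Minkowski sums and monotone under inclusion. By Lemmas 4.2(2) and 6.2, $a_s(P)\le\operatorname{diam}P\le\sqrt{2\pi}\,w(P)$. Induction on $L$, using items 1 and 3 of Lemma 4.2, now gives
$$\sum_sa_s(P)\le(d+1)\sqrt{2\pi}\,L\,w(P)\le CL\operatorname{diam}P.$$

**Step 2: the potential.** For $s\in\mathbb R^d$, let $\pi_s(x)=\frac12|x|^2-\frac12|x-s|^2$, which is affine in $x$. For $U\subseteq\mathcal S$, define
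$$K_U=\mathrm{conv}\{\pi_s:s\in U\cup\{0\}\},\qquad \Psi(P,U)=V(K_U,P)^{1/d},$$
where $V$ is the mixed volume of Section 6.1. By Lemma 6.1, $\Psi$ is monotone in both arguments, superadditive in $P$, and at most $C\operatorname{diam}P$.

We have $g_{K_U}(x)=\frac12|x|^2-\frac12\operatorname{dist}(x,U\cup\{0\})^2$. Let $E\subseteq U$ with $|E|\le d+1$. If $s\in E$ and $x\in s+\eta\Delta$, then $|x-s|\le r/4$, and so
$$g_{K_U}(x)-g_{K_{U\setminus E}}(x)\ge\tfrac12\big((3r/4)^2-(r/4)^2\big)=r^2/4.$$

Write $a=\sum_{s\in E}a_s(P)$, $\Psi=\Psi(P,U)$ and $\Psi'=\Psi(P,U\setminus E)$. The sets $s+\eta\Delta$ are disjoint, and $g_P$ has finitely many distinct subdifferentials. Therefore (10) and Lemma 4.2(2) give
$$d\,\Psi^{d-1}(\Psi-\Psi')\ \ge\ \Psi^d-\Psi'^d\ \ge\ cr^2\sum_{s\in E}a_s(P)^d\ \ge\ cr^2a^d.$$

Fix $\theta>0$. If $a>\theta\Psi$, this display yields $a\le\Gamma(\Psi-\Psi')$, where $\Gamma:=Cn^2\theta^{1-d}$. In all cases, then,
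$$a\le\theta\Psi+\Gamma(\Psi-\Psi').\tag{3}$$

**Step 3: induction on the depth.** We claim that for all $k\ge0$, $P\in\mathcal P_k$ and $U\subseteq\mathcal S$,
$$\sum_{s\in U}a_s(P)\le(\theta k+\Gamma)\,\Psi(P,U).\tag{4}$$
For $k=0$ the left-hand side vanishes. For $k\geq 1$, the left-hand side is subadditive in $P$ and the right-hand side is superadditive. So it suffices to treat $P=\mathrm{conv}(P'\cup\{\ell\})$ with $P'\in\mathcal P_{k-1}$.

Let $E=\{s\in U:a_s(P)>a_s(P')\}$. By Lemma 4.2(3), $|E|\le d+1$. With the notation of Step 2,
$$\sum_{s\in U}a_s(P)\le a+\sum_{s\in U\setminus E}a_s(P')\le a+(\theta(k-1)+\Gamma)\Psi'\le(\theta k+\Gamma)\Psi,$$
where the second inequality uses the inductive hypothesis and $P'\subseteq P$, and the third uses (3) and $\Psi'\le\Psi$. This proves (4).

Finally, take $k=L$, $U=\mathcal S$ and $\theta=(n^2/L)^{1/d}$. Then $\theta L+\Gamma\le CL^{1-1/d}n^{2/d}$. ∎

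### 4.3 Boundedness of the polytope

To apply Lemma 4.3 we need to control $\operatorname{diam}P$, given only a bound on $g_P$ over a ball.

**Lemma 4.4** (Pruning). *Let $R\ge1$ and $0<\rho\le1/2$, and let $Z\subset B(0,\rho R/d)$ be finite and nonempty. Suppose $P\in\mathcal P_L$ satisfies $|g_P|\le H$ on $B(0,R)$. Then there is $\tilde P\in\mathcal P_L$ with $g_{\tilde P}=g_P$ on $Z$ and $\operatorname{diam}\tilde P\le C|Z|^{2\rho}H$.*

*Proof.* For any polytope $P$, let $A_P$ be the affine function agreeing with $g_P$ at the vertices of $R\Delta$. Put $W_x(P)=A_P(x)-g_P(x)$. This quantity is additive in $P$, and it is nonnegative and concave in $x\in R\Delta$.

On affine functions we use the norm $\|m\|=\frac1{2(d+1)}\sum_j|m(Rv_j)|$. Since $R\ge1$, it is at least $c$ times the Euclidean norm on $\mathbb R^{d+1}$.

The barycentric coordinates in $R\Delta$ of points $x,x'\in B(0,\rho R/d)$ lie in $[\frac{1-\rho}{d+1},\frac{1+\rho}{d+1}]$. In particular, $x=(1-2\rho)x'+2\rho x''$ for some $x''\in R\Delta$. Hence
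$$W_x(P)\ge(1-2\rho)W_{x'}(P),\qquad\text{and}\qquad \|m\|\le m(x)\ \text{ whenever } m\ge0\text{ on }R\Delta.\tag{5}$$

Define
$$\omega(P,Z)=|Z|^{2\rho-1}\sum_{x\in Z}W_x(P).$$
By (5), adding a point to a set of size $k\geq 1$ multiplies the sum by at least $1+(1-2\rho)/k\ge(1+1/k)^{1-2\rho}$. So $\omega$ is monotone in $Z$. In particular, $W_x(P)\le\omega(P,Z)$ for $x\in Z$.

We prove the following by induction on $L$. For every $P\in\mathcal P_L$ and every finite nonempty $Z\subset B(0,\rho R/d)$, there is $\tilde P\in\mathcal P_L$ such that
$$\tilde P\subseteq P,\qquad g_{\tilde P}=g_P\text{ on }Z,\qquad \|m-A_P\|\le\omega(P,Z)\ \text{ for all }m\in\tilde P.$$
This suffices, because under the hypotheses of the lemma $\omega(P,Z)\le2H|Z|^{2\rho}$.

The case $L=0$ is immediate, and the statement is preserved by Minkowski sums. So let $P=\mathrm{conv}(P'\cup\{\ell\})$ with $P'\in\mathcal P_{L-1}$, and put $Z'=\{x\in Z:g_P(x)=g_{P'}(x)\}$.

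If $Z'\ne Z$, then $g_P(x)=\ell(x)$ for some $x\in Z$. As $A_P\ge\ell$ on $R\Delta$, (5) gives
$$\|A_P-\ell\|\le W_x(P)\le\omega(P,Z).$$

If $Z'\ne\emptyset$, let $\tilde P'$ be the polytope given by the inductive hypothesis for $(P',Z')$. As $A_P\ge A_{P'}$ on $R\Delta$, (5) gives $\|A_P-A_{P'}\|\le W_x(P)-W_x(P')$ for every $x\in Z'$. Summing over $Z'$ shows that $\|A_P-A_{P'}\|\le\omega(P,Z')-\omega(P',Z')$. So every $m\in\tilde P'$ satisfies
$$\|m-A_P\|\le\omega(P,Z')\le\omega(P,Z).$$

Now take $\tilde P=\{\ell\}$ if $Z'=\emptyset$, take $\tilde P=\tilde P'$ if $Z'=Z$, and otherwise take $\tilde P=\mathrm{conv}(\tilde P'\cup\{\ell\})$. In each case the norm bound holds, $\tilde P\subseteq P$, and $g_{\tilde P}\ge g_P$ on $Z$. The last two facts give $g_{\tilde P}=g_P$ on $Z$. ∎

### 4.4 Establishing the lower bound

**Theorem 4.5.** *For all sufficiently small $\varepsilon>0$,*
$$\mathsf D_1(\varepsilon)\ge c\,\varepsilon^{-d/2+\kappa_d}\big/\log^C(1/\varepsilon).$$

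*Proof.* Let $c_0>0$ be a small constant, chosen below. Let $n$ be the largest integer with $n^2\log^{d+1}n\le c_0/\varepsilon$. We may assume $n\ge8$.

**Step 1: the hard function.** Define
$$f(x)=\max_{s\in\mathcal S}\big\{\pi_s(x)+\eta\|x-s\|_\Delta\big\}=\tfrac12|x|^2+\max_{s\in\mathcal S}\big\{\eta\|x-s\|_\Delta-\tfrac12|x-s|^2\big\}.$$
This function is convex and $2\sqrt d$-Lipschitz. The last expression in braces is nonnegative when $|x-s|\le2\eta$ and nonpositive when $|x-s|\ge r/2$. Thus $f=\pi_s+\eta\|\cdot-s\|_\Delta$ on $B(s,2\eta)$, and $a_s(f)=\eta$ for every site.

Set $R=2d^{3/2}\log n$ and $F(x)=f(2Rx)/(4\sqrt d\,R)$, which is 1-Lipschitz. Suppose that an ICNN of depth $L$ approximates $F$ with $L^1$ error at most $\varepsilon$. After rescaling, Lemma 2.1 provides $P\in\mathcal P_L$ such that $g=g_P$ satisfies
$$e:=\int_{B(0,2R)}|f-g|\le CR^{d+1}\varepsilon\le Cc_0r^2.$$
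Since $|f|\le CR$ on $B(0,2R)$, Lemma 6.3 gives $|g|\le CR$ on $B(0,R)$.

**Step 2: the approximation has many corners.** The balls $B(s,2\eta)$ are disjoint. So at least half of the sites satisfy $\int_{B(s,2\eta)}|f-g|\le2r^de$. Let $x$ be a test point of such a site $s$, and let $0<\delta\le1/(4d)$.

The function $f-\pi_s$ is $(r/4)$-Lipschitz on $B(x,\delta r)\subseteq B(s,2\eta)$. Applying Lemma 6.3 on this ball to the convex function $g-\pi_s-(f-\pi_s)(x)$ gives
$$|g(x)-f(x)|\le C(\delta r^2+\delta^{-d}e)\le C(\delta+\delta^{-d}c_0)r^2.$$
Choose $\delta$ and then $c_0$ small enough. Then the values of $\Lambda$ at $g(s+\eta\,\cdot)$ and $f(s+\eta\,\cdot)$ differ by at most $\eta^2/2$, so $a_s(g)\ge\eta/2$. Consequently
$$\sum_sa_s(g)\ge cn^{d-1}.$$

**Step 3: wrapping up.** Let $Z\subset B(0,2\sqrt d)$ be the set of all test points, and apply Lemma 4.4 with $\rho=1/\log n$. Since $|Z|\le(2d+3)n^d$, we have $|Z|^{2\rho}\le C$. We obtain $\tilde P\in\mathcal P_L$ with the same strengths as $P$ and with diameter at most $C\log n$. By Lemma 4.3,
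$$n^{d-1}\le C\min\{L,\ L^{1-1/d}n^{2/d}\}\log n.$$
Therefore
$$L\ge c\max\{n^{d-1},\,n^{d-2/(d-1)}\}/\log^2n=c\,n^{d-2\kappa_d}/\log^2n.$$
The theorem follows from the choice of $n$. ∎

## 5 The construction

In this section we fix $\varepsilon>0$ and a strongly convex, continuously differentiable $f:\mathbb R^d\to\mathbb R$. Theorem 5.5 removes these assumptions on $f$. We write
$$\tau_q(x)=f(q)+\langle\nabla f(q),x-q\rangle,\qquad D(x,q)=f(x)-\tau_q(x),\qquad f_Q=\sup_{q\in Q}\tau_q.$$
Thus $D\ge0$, and $f_Q\le f$ is monotone in the set $Q\subseteq\mathbb R^d$.

### 5.1 Programs

We describe subnetworks by how they transform a running value $t$.

**Definition 5.1** (Program). A *program* is a map $\Phi:\mathbb R\times\mathbb R^d\to\mathbb R$ built by the following rules.

- The identity $\Phi(t,x)=t$ has depth $0$.
- A *cut* $\Phi(t,x)=\max\{t,m(x)\}$, with $m$ affine, has depth $1$.
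- The composition $\Phi_2(\Phi_1(t,x),x)$ has depth equal to the sum of the two depths.
- The average $\frac12(\Phi_1+\Phi_2)$ has depth equal to the larger of the two depths.

The *planes* of $\Phi$ are the affine functions used in its cuts.

By (1), if $\ell$ is affine, then $x\mapsto\Phi(\ell(x),x)$ is a ReLU ICNN with one neuron per cut and depth at most that of $\Phi$. Induction over the rules also gives
$$t\le\Phi(t,x)\le\max\big(\{t\}\cup\{m(x):m\text{ is a plane of }\Phi\}\big).\tag{6}$$

For affine $\ell$, let $\Phi^\ell$ be the program obtained by replacing each plane $m$ with $2m-\ell$. The same induction shows that
$$\Phi^\ell(t,x)=2\,\Phi\Big(\frac{t+\ell(x)}2,\,x\Big)-\ell(x).\tag{7}$$

**Definition 5.2** (Fitting). A program $\Phi$ *fits* a set $Q\subset\mathbb R^d$ if:

- **(F1)** every plane $m$ of $\Phi$ satisfies $m(x)\le f_Q(x)$ for all $x\notin Q$;
- **(F2)** for all $x\in Q$ and $t\le f_{Q^c}(x)$, we have $f(x)-\varepsilon\le\Phi(t,x)\le f(x)$.

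The planes of $\Phi$ are allowed to rise above $f$ inside $Q$. The identity fits the empty set.

**Lemma 5.1.** *If $\Phi_1,\dots,\Phi_k$ fit disjoint sets $Q_1,\dots,Q_k$, then their composition fits $Q=\bigcup_iQ_i$.*

*Proof.* (F1) holds because $f_{Q_i}\le f_Q$. For (F2), let $x\in Q_j$ and $t\le f_{Q^c}(x)\le f_{Q_j^c}(x)$. For $i\ne j$, every plane of $\Phi_i$ is at most $f_{Q_i}(x)\le f_{Q_j^c}(x)\le f(x)$ at $x$.

By (6), the input to $\Phi_j$ is therefore at most $f_{Q_j^c}(x)$, so its output lies in $[f(x)-\varepsilon,f(x)]$. By (6) again, the later programs keep the value in this interval. ∎

### 5.2 Cells

For an invertible matrix $A$, define
$$z_A(x)=Ax+A^{-\top}\nabla f(x).$$
This is Minty's parametrization [Min62] of the graph of $\nabla f$, after the change of variables $x\mapsto Ax$. Both $\nabla f$ and $z_A$ are homeomorphisms of $\mathbb R^d$.

**Definition 5.3** (Cell). An *admissible constraint* is an inequality
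$$\langle a,x\rangle+\langle b,\nabla f(x)\rangle\le h,$$
or its strict version, where $(a,b)\ne0$ and $\langle a,b\rangle\ge0$. A *cell of size $s$* is a set defined by finitely many admissible constraints whose image under some $z_A$ lies in a translate of $[0,s)^d$.

All cubes below are axis-parallel and half-open. The preimage of a cube under any $z_A$ is defined by admissible constraints.

**Parameter definitions.** Let $\theta\le1/(2\sqrt d)$ be the reciprocal of an integer. It depends only on $d$, and is fixed in the proof of Lemma 5.2. We set
$$\alpha=\theta^4,\qquad \beta=\theta^2,\qquad \nu=\theta^7,\qquad \mu=\sqrt d\,\nu,\qquad M=10/\nu.$$
Note that $\beta\le1/8$ and $2\mu\le\alpha\beta$.

**Normalization.** Invertible affine changes of the variable $x$ preserve programs, fitting and admissibility. So does multiplying $f$ and $\varepsilon$ by the same positive number. Scaling $x$ by $k$ and $f$ by $k^2$ multiplies all cell sizes by $k$.

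Thus, when subdividing a cell $Q$, we may assume that it has size $10$, and that $z(Q)\subseteq[-5,5)^d$ for $z(x)=x+\nabla f(x)$. We do so in the next three lemmas. Write
$$\varrho(x,x')=|z(x)-z(x')|,\qquad N_k=\{x:|z(x)|\le k\}.$$
For $y=\nabla f(x)$ and $y'=\nabla f(x')$, monotonicity of the gradient gives
$$|x-x'|^2+|y-y'|^2\le\varrho(x,x')^2,\qquad D(x,x')+D(x',x)=\langle x-x',y-y'\rangle\le\tfrac14\varrho(x,x')^2.\tag{8}$$

The grid $\nu\mathbb Z^d$ divides $[-5,5)^d$ into $M^d$ cubes. Their preimages under $z$ partition $Q$ into $M^d$ *grid cells*, each of size $\nu$ and $\varrho$-diameter at most $\mu$. We say that $f$ is *round* if
$$D(x,x')\ge\alpha\,\varrho(x,x')^2\quad\text{for all }x,x'\in N_4\text{ with }\varrho(x,x')\in\{\beta,1\}.$$

### 5.3 Saving depth at every scale

We obtain a saving in each of three cases. In the first, a change of coordinates reduces the total volume of the cubes.

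**Lemma 5.2.** *If $f$ is not round, then $Q$ can be partitioned into finitely many cells of sizes $s_i\in[\nu,1]$ with $\sum_is_i^d\le10^d-\nu^d/2$.*

*Proof.* Choose $x_1,x_2\in N_4$ with $\rho:=\varrho(x_1,x_2)\in\{\beta,1\}$ and $D(x_1,x_2)<\sigma^2$, where $\sigma=\theta^2\rho$. Put $y_i=\nabla f(x_i)$. For any $x$, with $y=\nabla f(x)$, we have $\langle x-x_i,y-y_i\rangle\ge0$ for $i=1,2$. We also have
$$\langle x-x_1,y-y_2\rangle=D(x_1,x)+D(x,x_2)-D(x_1,x_2)\ge-\sigma^2.$$
At least one of $|x_1-x_2|$ and $|y_1-y_2|$ is at least $\rho/2$.

**Case 1:** $\xi:=x_1-x_2$ has norm at least $\rho/2$. Put $u=x-\frac{x_1+x_2}2$ and $v=y-y_2$. The inequalities above give $\frac12|\langle\xi,v\rangle|\le\langle u,v\rangle+\sigma^2$.

**Case 2:** $\xi:=y_1-y_2$ has norm at least $\rho/2$. Put $u=x-x_1$ and $v=y-\frac{y_1+y_2}2$. They now give $\frac12|\langle\xi,u\rangle|\le\langle u,v\rangle+\sigma^2$.

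In both cases $u+v=z(x)-\bar z$, for a fixed point $\bar z$ with $|\bar z|\le4+\frac12$. Let $G$ be the cube of the grid $\sigma\mathbb Z^d$ containing $\bar z$. It is a union of cubes of the grid $\nu\mathbb Z^d$ inside $[-5,5)^d$.

For $x\in z^{-1}(G)$ we have $\langle u,v\rangle\le\frac14|u+v|^2\le d\sigma^2/4$. Let $e=\xi/|\xi|$. On $z^{-1}(G)$, one of $\langle e,x\rangle$ and $\langle e,\nabla f(x)\rangle$ therefore ranges over an interval of length at most
$$2(d+4)\sigma^2/\rho=2(d+4)\theta^2\sigma.$$
This is the gradient coordinate in Case 1 and the $x$-coordinate in Case 2. By (8), the other ranges over an interval of length at most $\sqrt d\,\sigma$.

Let $O$ be an orthogonal matrix taking $e$ to the first basis vector $e_1$. Take $A=\operatorname{diag}(\theta,1,\dots,1)O$ in Case 1, and $A=\operatorname{diag}(\theta^{-1},1,\dots,1)O$ in Case 2. On $z^{-1}(G)$, the first coordinate of $z_A$ varies by at most $(2d+8+\sqrt d)\theta\sigma$. The other coordinates agree with those of $Oz$, so each varies by at most $\sqrt d\,\sigma$.

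Hence $z_A(z^{-1}(G))$ is covered by at most $C_1\theta^{1-d}$ disjoint cubes of side $\theta\sigma$, where $C_1$ depends on $d$ but not on $\theta$. We fix $\theta\le1/(2C_1)$. These cubes then have total volume at most $\sigma^d/2$.

Use their preimages to partition $Q\cap z^{-1}(G)$, and use grid cells for the rest of $Q$. The sizes satisfy $\sum_is_i^d\le10^d-\sigma^d/2$. Since $1\ge\sigma\ge\theta\sigma\ge\nu$, the lemma follows. ∎

In the second case, the boundary of $Q$ passes near the center of the cube.

**Lemma 5.3.** *If $f$ is round and $N_3\not\subseteq Q$, then some grid cell is empty.*

*Proof.* Choose $x_0\in N_3\setminus Q$. It violates a constraint defining $Q$. Writing $\psi(x)=\langle a,x\rangle+\langle b,\nabla f(x)\rangle$ for the left-hand side of that constraint, we have $\psi(x_0)\ge h$. Normalize so that $\max\{|a|,|b|\}=1$.

If $|b|=1$, let $x_1=x_0+tb$. Otherwise define $x_1$ by $\nabla f(x_1)=\nabla f(x_0)+ta$. In either case, continuity lets us choose $t>0$ with $\varrho(x_0,x_1)=1$, and (8) gives $t\le1$. Then $x_1\in N_4$ and
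$$\psi(x_1)-\psi(x_0)=t\langle a,b\rangle+t^{-1}\langle x_1-x_0,\nabla f(x_1)-\nabla f(x_0)\rangle\ge2\alpha,$$
where the inequality uses admissibility, (8) and roundness.

By (8), $\psi$ is $\sqrt2$-Lipschitz with respect to $\varrho$. As $\mu\le\alpha$, we get $\psi>h$ on the preimage of the grid cube containing $z(x_1)$. So this preimage misses $Q$. ∎

In the remaining case, two grid cells can share their layers.

**Lemma 5.4.** *Suppose that $f$ is round and $N_3\subseteq Q$. If each grid cell is fit by a program of depth at most $T$, then $Q$ is fit by a program of depth at most $(M^d-1)T+2$. It has two more cuts than the given programs have in total.*

*Proof.* Let $q_1=z^{-1}(e_1)$ and $q_2=z^{-1}(-e_1)$. Number the grid cells $Q_1,Q_2,\dots$ so that $q_i\in Q_i$ for $i=1,2$, and let $\Phi_j$ fit $Q_j$. Put $\ell_i=\tau_{q_i}$. Since $z(q_i)$ is a corner of its grid cube, $q_i$ is a limit of points outside $Q_i$. In particular, $\ell_i\le f_{Q_i^c}$.

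Define
$$\Pi(t,x)=\tfrac12\Phi_1^{\ell_1}(t',x)+\tfrac12\Phi_2^{\ell_2}(t',x),\qquad t'=\max\{t,\ell_1(x),\ell_2(x)\}.$$
Our program applies $\Pi$ and then $\Phi_3,\Phi_4,\dots$ in turn. It has the stated depth and number of cuts. We show that it fits $Q$.

**Step 1: bounding the planes of $\Pi$.** Fix $i\in\{1,2\}$. For $q\in Q_i$, the affine function $\tau_q-\ell_i$ is nonpositive at $q_i$, and its gradient has norm at most $\mu$ by (8). By (F1), every plane $m$ of $\Phi_i$ therefore satisfies
$$m(x)-\ell_i(x)\le\mu|x-q_i|\qquad\text{for }x\notin Q_i.$$
Letting $x\to q_i$ shows that $(m-\ell_i)(q_i)\le0$. Letting $|x|\to\infty$ shows that $|\nabla(m-\ell_i)|\le\mu$. So the displayed inequality holds for all $x$. Hence $\ell_i$ and all planes of $\Phi_i^{\ell_i}$ lie below
$$H_i(x):=\ell_i(x)+2\mu|x-q_i|.$$

**Step 2: points far from $q_i$.** Suppose $\varrho(x,q_i)\ge2\beta$. By continuity, there is a point $p_i$ on the segment $[q_i,x]$ with $\varrho(p_i,q_i)=\beta$. Then $p_i\in N_3\subseteq Q$ and $\varrho(p_i,x)\ge\beta$.

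The affine function $\tau_{p_i}-\ell_i$ is nonpositive at $q_i$. At $p_i$ it equals $D(p_i,q_i)\ge\alpha\beta^2$. Extrapolating to $x$ and using $|p_i-q_i|\le\beta$, we obtain
$$\tau_{p_i}(x)\ge\ell_i(x)+\alpha\beta|x-q_i|\ge H_i(x).\tag{9}$$

For $x\notin Q$ this applies to both values of $i$, and gives $H_i(x)\le f_Q(x)$. Together with (F1) for $\Phi_3,\Phi_4,\dots$, this proves (F1) for our program.

**Step 3: points near $q_1$.** Suppose $\varrho(x,q_1)<2\beta$. By (8), $\ell_1(x)\ge f(x)-\beta^2=f(x)-\alpha$. We claim that $\tau_q(x)\le\ell_1(x)$ whenever $\varrho(q,x)\ge1$.

To see this, choose $q'\in[x,q]$ with $\varrho(q',x)=1$, so that $q'\in N_3$. The affine function $\tau_{q'}-\tau_q$ is nonnegative at $q'$ and nonpositive at $q$, and hence is nonnegative at $x$. By roundness,
$$\tau_q(x)\le\tau_{q'}(x)\le f(x)-\alpha\le\ell_1(x).$$

The claim applies to every $q\notin Q$. It also applies to the point $p_2$ from Step 2, since $\varrho(p_2,x)\ge2-3\beta\ge1$. Therefore $f_{Q^c}(x)\le\ell_1(x)$ and $H_2(x)\le\ell_1(x)$.

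For $t\le f_{Q^c}(x)$, it follows that $t'=\ell_1(x)$, and (6) gives $\Phi_2^{\ell_2}(t',x)=\ell_1(x)$. By (7),
$$\Pi(t,x)=\tfrac12\big(2\Phi_1(\ell_1(x),x)-\ell_1(x)\big)+\tfrac12\ell_1(x)=\Phi_1(\ell_1(x),x).$$
The same holds with the indices $1$ and $2$ exchanged.

**Step 4: verifying (F2).** Let $x\in Q_j$ and $t\le f_{Q^c}(x)$.

If $j\in\{1,2\}$, then Step 3 gives $\Pi(t,x)=\Phi_j(\ell_j(x),x)$. This lies in $[f(x)-\varepsilon,f(x)]$ because $\ell_j\le f_{Q_j^c}$. As in Lemma 5.1, the later programs keep the value in this interval.

If $j\ge3$, then by the argument of Lemma 5.1 it suffices to show that $\Pi(t,x)\le f_{Q_j^c}(x)$. There are two possibilities.

- Suppose $\varrho(x,q_i)<2\beta$ for some $i\in\{1,2\}$. Then Step 3, (6) and (F1) give $\Pi(t,x)\le f_{Q_i}(x)\le f_{Q_j^c}(x)$.
- Otherwise, (6) and (9) give $\Pi(t,x)\le\max\{t,\tau_{p_1}(x),\tau_{p_2}(x)\}$. Neither $p_i$ lies in $Q_j$, since $\varrho(p_i,x)\ge\beta>\mu$. So this maximum is at most $f_{Q_j^c}(x)$. ∎

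### 5.4 Establishing the upper bound

**Theorem 5.5.** *There is $\gamma=\gamma_d>0$ with the following property. For every $\varepsilon\in(0,1)$ and every 1-Lipschitz convex $F:B(0,1)\to\mathbb R$, there is a ReLU ICNN $g$ with $\|F-g\|_\infty\le\varepsilon$, depth at most $C\varepsilon^{-d/2+\gamma}$, and at most $C\varepsilon^{-d/2}$ neurons.*

*Proof.* Extend $F$ to a 1-Lipschitz convex function on $\mathbb R^d$ by $x\mapsto\min_{x'\in B(0,1)}(F(x')+|x-x'|)$. Convolve it with a smooth probability density supported in $B(0,\varepsilon)$, and add $\varepsilon|x|^2$. The resulting $f$ is smooth and strongly convex. On $B(0,1)$ it satisfies $|f-F|\le2\varepsilon$ and $|\nabla f|\le3$.

Put $s_0=\sqrt{\varepsilon/d}$ and $\delta=1/(4M^d)$. Choose $\gamma\in(0,1/2)$ with $M^{2\gamma}(1-2\delta)\le1-\delta$. We claim that every cell of size $s\ge s_0/M$ is fit by a program of depth at most
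$$T(s):=\frac2\delta\Big(\frac{Ms}{s_0}\Big)^{d-2\gamma}.$$

First suppose $s\le s_0$ and the cell is nonempty. By (8), applied in the coordinates of the cell, any two of its points satisfy $D(x,q)\le ds^2/4\le\varepsilon$. So a single cut by $\tau_q$, for any $q$ in the cell, fits it.

For $s>s_0$ we use induction on $\lceil\log_2(s/s_0)\rceil$. After normalization, one of Lemmas 5.2, 5.3 and 5.4 applies, and we combine the first two with Lemma 5.1. In each case we get a fitting program of depth at most $2+\sum_iT(\zeta_is)$, where
$$1/M\le\zeta_i\le1/10,\qquad \sum_i\zeta_i^d\le1-2\delta.$$
Here the empty cell of Lemma 5.3 is omitted, and the two parallel cells of Lemma 5.4 are counted once. This depth is at most
$$2+M^{2\gamma}(1-2\delta)T(s)\le2+(1-\delta)T(s)\le T(s),$$
which proves the claim.

Apply the claim to $Q=z_I^{-1}([-5,5)^d)$, a cell of size $10$ which contains $B(0,1)$. Let $\Phi$ be the resulting program, and pick any $q\notin Q$. By (F2), $g(x)=\Phi(\tau_q(x),x)$ is within $\varepsilon$ of $f$ on $Q$. It is therefore within $3\varepsilon$ of $F$ on $B(0,1)$. Its depth is at most $T(10)\le C\varepsilon^{-d/2+\gamma}$.

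It remains to count neurons. No subdivision increases the sum of the $d$-th powers of the cell sizes, even when both parallel cells are counted. Every leaf of the recursion has size at least $s_0/M$, so there are at most $(10M/s_0)^d\le C\varepsilon^{-d/2}$ leaves. Each leaf contributes at most one cut. Each application of Lemma 5.4 contributes two, and there are fewer such applications than leaves. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

## 6 Useful lemmas

### 6.1 Mixed volumes

For nonempty polytopes $K,P\subset\mathbb R^{d+1}$, let $h_K$ be the support function of $K$, and let $P^u$ be the face of $P$ maximizing $\langle u,\cdot\rangle$. Define
$$V(K,P)=\sum_{|u|=1}h_K(u)\,\mathrm{vol}(P^u).$$
The sum has finitely many nonzero terms. It equals $d+1$ times the mixed volume of $K$ with $d$ copies of $P$.

**Lemma 6.1** ([Sch14, Section 5.1 and Theorem 7.4.5]). *The functional $V$ is nonnegative. It is translation invariant and monotone under inclusion in each argument. It satisfies $V(K,P)\le C\operatorname{diam}K\cdot(\operatorname{diam}P)^d$ and*
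$$V(K,P+P')^{1/d}\ge V(K,P)^{1/d}+V(K,P')^{1/d}.$$

For $u=(x,1)/|(x,1)|$, the face $P^u$ projects onto $\partial g_P(x)$. Thus $\mathrm{vol}(P^u)=|(x,1)|\,\mathrm{vol}(\partial g_P(x))$, while $h_K(u)=g_K(x)/|(x,1)|$. If $K'\subseteq K$, then $h_K\ge h_{K'}$, and discarding all other directions $u$ gives
$$V(K,P)-V(K',P)\ge\sum_{x\in\mathbb R^d}\big(g_K(x)-g_{K'}(x)\big)\,\mathrm{vol}(\partial g_P(x)).\tag{10}$$

### 6.2 Gaussian width

Let $w(P)=\mathbb E\,h_P(G)$, where $G$ is a standard Gaussian vector in $\mathbb R^{d+1}$. This quantity is translation invariant.

**Lemma 6.2** (Standard; see, e.g., [GM24, Lemma 5.3]). *For every nonempty polytope $P\subset\mathbb R^{d+1}$,*
$$\operatorname{diam}P/\sqrt{2\pi}\le w(P)\le\sqrt{d+1}\,\operatorname{diam}P.$$

### 6.3 Pointwise bounds for convex functions

**Lemma 6.3** ([EG15, Section 6.3]). *If $u:\mathbb R^d\to\mathbb R$ is convex, then $|u(x)|\le Cs^{-d}\int_{B(x,s)}|u|$ for all $x\in\mathbb R^d$ and $s>0$.*
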